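\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Exact identification of nonlinear dynamical systems\\ from finitely many Koopman resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolvent-based identification applies the Yosida approximation of the Koopman generator to the coordinate functions and lets the resolvent parameter tend to infinity. We ask what these data determine when the parameter stays finite. For Lipschitz vector fields on a compact forward-invariant subset of $\bR^n$, with data known on the whole set, we prove that any $n$ distinct positive parameters determine the vector field. Under an a priori Lipschitz bound, the recovery is H\"older stable with exponent $1/(n+2)$. For $n\ge2$, both numbers are sharp. Given any $n-1$ parameters, there are two smooth control-affine systems with the same data under every constant input, only one of which can be stabilized on the whole set. No finite set of parameters gives a better exponent once the a priori bound is large. We also show that $2n+1$ parameters suffice when trajectories are truncated at an arbitrary finite horizon, and that one parameter suffices if the untruncated resolvent is known on all polynomials of degree at most $n$. The uniqueness proofs switch between two candidate vector fields and apply the Borsuk--Ulam theorem.
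\end{abstract}

\section{Introduction}

Model-based control of an unknown system starts by compressing measured trajectories into a model. If two different systems produce the same compressed data, no later step of the design can tell them apart.

This problem is well understood for methods that take the logarithm of a sampled Koopman operator \citep{mauroy2020}. The matrix exponential is not injective, so even linear systems have aliases \citep{yue2016}. \citet{zeng2022} found the critical sampling frequency for nonlinear systems that have a suitable Koopman-invariant subspace.

Resolvent-based methods avoid the logarithm. They use Laplace transforms of observables along trajectories \citep{susuki2021} to form the Yosida approximation $L_\lambda$ of the generator, whose error on smooth observables is of order $1/\lambda$ \citep[Theorem 3.1]{meng2024}. \citet{zeng2024} apply this construction to control-affine systems with frozen inputs and then run policy iteration on the identified model. They compute $L_\lambda$ on a polynomial dictionary, but read the model from the columns that belong to the coordinate functions. Their controller therefore sees the plant only through one vector field for each input, which we call the \emph{Yosida field}.

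The guarantees in both works let $\lambda$ and the dictionary grow. They do not say whether the Yosida field at a finite $\lambda$ is an invertible distortion of the true field or has lost information. For a linear system it is $\lambda A(\lambda-A)^{-1}x$, which determines $A$. The distortion is also invertible when $\lambda$ exceeds twice the Lipschitz constant (Remark~\ref{rem:large}). However, that constant is unknown and may be large, while quadrature at a given sampling rate limits the usable values of $\lambda$.

Two related theories answer different questions. In nonlinear Luenberger observers, Laplace transforms at $n+1$ generic complex parameters determine the state of a known, backward distinguishable system \citep{andrieu2006}. \citet{botvinick2026} determine maps and vector fields from their direct action on finitely many generic densities or observables. Here the dynamics are unknown, the observables are fixed, and only time averages are available. We know of no earlier identifiability theorem for such data at arbitrary finite parameters.

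Our results concern Lipschitz vector fields on a compact forward-invariant set in $\bR^n$, with data given on that set.
\begin{itemize}
\item The Yosida fields at any $n$ distinct positive parameters determine the vector field, with a stability estimate (Theorem~\ref{thm:main}). No genericity, invariant subspace or lower bound on the parameters is needed. On a convex body and under a $C^r$ bound, the H\"older exponent is $r/(r+n+1)$.
\item For $n\ge2$, every choice of $n-1$ parameters admits smooth aliases, which can differ in stabilizability (Theorem~\ref{thm:alias}). The exponent is optimal for every finite set of at least $n$ parameters when the $C^r$ bound is large (Theorem~\ref{thm:exponent}).
\item With any finite horizon, $2n+1$ parameters suffice (Theorem~\ref{thm:horizon}). With an infinite horizon and all polynomial observables of degree at most $n$, one parameter suffices (Theorem~\ref{thm:dictionary}). We do not claim that $2n+1$ or the degree $n$ is optimal.
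\end{itemize}

\section{Problem formulation}

Let $M\subset\bR^n$ be compact, and let $\|\cdot\|_\infty$ be the supremum norm on $M$. We write $\cX(M)$ for the set of Lipschitz maps $F:M\to\bR^n$ such that $\dot x=F(x)$ has a solution $S_F^t(x)\in M$, $t\ge0$, from each $x\in M$. For a continuous observable $\varphi$ and $\lambda>0$, the normalized Koopman resolvent and the Yosida approximation are
\begin{equation}\label{eq:res}
R^F_\lambda\varphi(x)=\lambda\int_0^\infty e^{-\lambda t}\varphi(S^t_F(x))\dd t,
\qquad L^F_\lambda\varphi=\lambda(R^F_\lambda\varphi-\varphi).
\end{equation}

\begin{definition}[Yosida field]
Let $J^F_\lambda=R^F_\lambda\,\id$. The Yosida field of $F$ is $Y^F_\lambda=L^F_\lambda\,\id=\lambda(J^F_\lambda-\id)$. The truncated field $Y^F_{\lambda,T}$ is defined in the same way, with the integral in \eqref{eq:res} taken over $[0,T]$.
\end{definition}

For a control-affine system
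\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\bR^m,
\end{equation}
the data are the Yosida fields of $f+gu$ for constant inputs $u$ with $f+gu\in\cX(M)$. The model of \citet{zeng2024} is a least-squares polynomial fit of $(x,u)\mapsto Y^{f+gu}_{\lambda,T}(x)$. As in that paper, a feedback is \emph{admissible} on $M$ if it is Lipschitz, vanishes at the origin, and drives every state of $M$ to the origin.

We ask how many values of $\lambda$ are needed to determine every $F\in\cX(M)$, and how errors in the Yosida fields affect $F$.

\section{Preliminaries on resolvents and exponential sums}

\subsection{The resolvent along a trajectory}

If $x(t)$ follows $F$ on $[t_1,t_2]$, the semigroup property gives
\begin{equation}\label{eq:arc}
e^{-\lambda t_1}R^F_\lambda\varphi(x(t_1))-e^{-\lambda t_2}R^F_\lambda\varphi(x(t_2))
=\lambda\int_{t_1}^{t_2}e^{-\lambda t}\varphi(x(t))\dd t .
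\end{equation}
Where $J=J^F_\lambda$ is differentiable, it therefore satisfies
\begin{equation}\label{eq:transport}
DJ(x)F(x)=\lambda(J(x)-x).
\end{equation}
One cannot in general solve \eqref{eq:transport} for $F$. The map $J$ need not be differentiable, and we will see that $DJ$ can be singular on an open set.

\begin{remark}[Large parameters]\label{rem:large}
Let $B=\Lip(F)$ and $\lambda>2B$. Since $\Lip(S^t_F-\id)\le e^{Bt}-1$, we have $\Lip(J^F_\lambda-\id)\le B/(\lambda-B)<1$, so $J^F_\lambda$ has a Lipschitz inverse on its image. Suppose $J^F_\lambda=J^{\tilde F}_\lambda$, and put $\xi(t)=S^t_F(x)-S^t_{\tilde F}(x)$. Then \eqref{eq:arc} gives $e^{-\lambda t}|\xi(t)|\le C\int_0^te^{-\lambda s}|\xi(s)|\dd s$. Hence $\xi=0$ and $F=\tilde F$. Aliases can thus occur only for $\lambda\le2\Lip(F)$.
\end{remark}

\subsection{Exponential sums}

A nontrivial linear combination of $q+1$ distinct real exponentials has at most $q$ real zeros, counted with multiplicity \citep{karlin1966}. In particular, a nontrivial combination that vanishes at $q$ prescribed distinct points changes sign exactly there. Testing against such a combination gives the following classical rule.

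\medskip
\noindent\textbf{Sign rule.} \emph{Let $h$ be piecewise continuous, compactly supported and not almost everywhere zero. If $h$ is orthogonal to $k$ distinct real exponentials, or to all polynomials of degree less than $k$, then $h$ changes sign at least $k$ times.}
\medskip

We also need a quantitative form.

\begin{lemma}\label{lem:exp}
Let $\lambda_0=0,\lambda_1,\dots,\lambda_n$ be distinct. There is $c>0$ with the following property. For $0<\tau\le1$ and any step function $w:[0,\tau]\to\{\pm1\}$ with at most $n$ jumps, there is $\phi(t)=\sum_{j=0}^nc_je^{-\lambda_jt}$ such that
\[
\sum_{j=0}^n|c_j|=1,\qquad w\phi\ge0,\qquad\int_0^\tau|\phi|\dd t\ge c\,\tau^{n+1}.
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_q$ be the jumps. Choose $\phi$ in the span of the first $q+1$ exponentials, with $\sum|c_j|=1$, vanishing at these points. In terms of divided differences,
\[
\phi(t)=\phi[t_1,\dots,t_q,t]\prod_{i=1}^q(t-t_i).
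\]
Consider all normalized coefficient vectors and all $t_1,\dots,t_q,t\in[0,1]$, with coincidences allowed, for which $\phi[t_1,\dots,t_i]=0$ for $1\le i\le q$. They form a compact set. On it, $\phi[t_1,\dots,t_q,t]$ is continuous and nonzero, since otherwise $\phi$ would have $q+1$ zeros counted with multiplicity. Its modulus thus has a positive lower bound that depends only on the $\lambda_j$. By scaling, $\int_0^\tau\prod_i|t-t_i|\dd t\ge c'\tau^{q+1}\ge c'\tau^{n+1}$ with $c'=c'(n)>0$. Finally, replace $\phi$ by $-\phi$ if necessary.
\end{proof}

\section{Description of the method}

We compare two vector fields by treating the choice between them as a control. Uniqueness comes from pairs of switched trajectories with common endpoints. Aliases come from control systems in which the control does not affect the resolvent.

\subsection{Closing a pair of switched trajectories}

Let $F,\tilde F\in\cX(M)$ have supremum norms and Lipschitz constants at most $B$, where $B\ge1$. Put
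\[
v=F-\tilde F,\qquad d=\|v\|_\infty,\qquad\ell=\Lip(v),\qquad S_+^t=S^t_F,\qquad S_-^t=S^t_{\tilde F}.
\]
For $x_0\in M$ and a step function $w:[0,\tau]\to\{\pm1\}$, let $x_w$ start at $x_0$ and follow $F$ where $w=1$ and $\tilde F$ where $w=-1$. This trajectory stays in $M$. We write $\xi=x_w-x_{-w}$.

\begin{lemma}[Closed pairs]\label{lem:pair}
Let $x_0\in M$ and $\tau>0$.
\begin{enumerate}
\item[(a)] There is a $w$ with at most $n$ jumps such that $\xi(\tau)=0$. We then call $(x_w,x_{-w})$ a closed pair.
\item[(b)] For every $w$, away from its jumps, $|\dot\xi(t)-w(t)v(x_0)|\le d(e^{B\tau}-1)+\ell B\tau$.
\item[(c)] If $\eta\in\bR^n$ satisfies $\eta\cdot v(x_0)\ne0$ and $\tau$ is small enough, then for every closed pair, $\eta\cdot\xi$ has at most $n-1$ zeros in $(0,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We parametrize switching signals by a sphere, as in the proof of the Hobby--Rice theorem \citep{hobby1965,pinkus1976}. For a unit vector $a=(a_0,\dots,a_n)$, divide $[0,\tau]$ into consecutive intervals of lengths $\tau a_i^2$, and let $w_a=\operatorname{sgn}a_i$ on the $i$-th interval. Then $w_{-a}=-w_a$. The map
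\[
a\mapsto x_{w_a}(\tau)=S^{\tau a_n^2}_{\operatorname{sgn}a_n}\circ\dots\circ S^{\tau a_0^2}_{\operatorname{sgn}a_0}(x_0)
\]
is continuous from the $n$-sphere to $\bR^n$, where a factor with $a_i=0$ is the identity. By the Borsuk--Ulam theorem, it takes the same value at some $a$ and $-a$.

(b) For either value of $w(t)$, we have $|\dot\xi-w\,v(x_w)|\le B|\xi|$. Gronwall's inequality gives $B|\xi(t)|\le d(e^{Bt}-1)$. Also $|v(x_w(t))-v(x_0)|\le\ell Bt$.

(c) By (b), $\eta\cdot\xi$ is strictly monotone on each of at most $n+1$ closed intervals covering $[0,\tau]$. It therefore has at most $n+1$ zeros, two of which are $0$ and $\tau$.
\end{proof}

\subsection{Hiding a direction from the resolvent}

A planar example shows the mechanism. Parametrize the annulus $2\le|x|^2\le5$ in $\mathbb C$ by $x=e^{is}(1-ir)$ with $1\le r\le2$, and consider
\[
\dot s=\lambda r,\qquad\dot r=a(s,r),
\]
where $a$ is any Lipschitz function on the annulus that keeps it forward invariant. The bounded function $K=e^{is}$ satisfies $\dot K=\lambda(K-x)$. Hence $J_\lambda=K$ for every $a$, and the Yosida field carries no information about the radial motion.

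In higher dimensions we use a chain of integrators, written in coordinates built from the derivatives of one curve. This resembles the parametrization of a vehicle with trailers by a flat output \citep{fliess1995}. For $s=(s_0,\dots,s_{n-1})$, let $\cD=\sum_{i=0}^{n-2}s_{i+1}\partial_{s_i}$ and $s^*=(0,1,0,\dots,0)$.

\begin{lemma}[Local model]\label{lem:local}
Let $n\ge2$, and let $p$ be a real polynomial of degree $n-1$. There is a smooth local diffeomorphism $\Xi$ at $s^*$, with $x_0:=\Xi(s^*)\ne0$, such that the fields $F_*=\Xi_*\cD$ and $v=\Xi_*\partial_{s_{n-1}}$ have the following property. For each $\lambda>0$, there is a smooth map $K_\lambda$ near $x_0$ with
\begin{equation}\label{eq:local}
DK_\lambda F_*=\lambda(K_\lambda-x),\qquad|DK_\lambda(x)v(x)|\le C_\lambda|p(\lambda)|\,|x-x_0|^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma(t)=(t,t^2/2!,\dots,t^n/n!)$. Along the flow of $\cD$ starting at $s$, the coordinate $s_0$ equals $y_s(t)=\sum_is_it^i/i!$. Define
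\[
\Xi(s)=p(\cD)\gamma(s_0)=p(\partial_t)\gamma(y_s(t))\big|_{t=0}.
\]
Since $y_{s^*}(t)=t$, the $(n-1)$-th component of $x_0$ is the leading coefficient of $p$, so $x_0\ne0$. By the Leibniz rule,
\[
\partial_{s_i}\Xi(s^*)=p(\partial_t)\Big(\frac{t^i}{i!}\gamma'(t)\Big)\Big|_{t=0}=\frac1{i!}\,p^{(i)}(\partial_t)\gamma'(0).
\]
This is the coefficient vector of the polynomial $p^{(i)}/i!$. These polynomials have the distinct degrees $n-1-i$, so $D\Xi(s^*)$ is invertible.

For $s$ near $s^*$, let $t(s)$ be the root of $y_s$ near $0$. It is smooth, and $t(s)=O(|s_0|)$. The function
\[
\Gamma(s)=\lambda\int_0^{t(s)}e^{-\lambda t}\gamma(y_s(t))\dd t
\]
satisfies $(1-\cD/\lambda)\Gamma=\gamma(s_0)$. Write $p(z)=p(\lambda)+(1-z/\lambda)q(z)$ with $\deg q=n-2$, and define $K_\lambda$ by
\[
K_\lambda\circ\Xi=p(\lambda)\Gamma+q(\cD)\gamma(s_0).
\]
Then $(1-\cD/\lambda)(K_\lambda\circ\Xi)=\Xi$, which is the first part of \eqref{eq:local}. The term $q(\cD)\gamma(s_0)$ does not depend on $s_{n-1}$. Since $\gamma(0)=0$, differentiating $\Gamma$ produces no boundary term, and
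\[
\partial_{s_{n-1}}\Gamma=\lambda\int_0^{t(s)}e^{-\lambda t}\gamma'(y_s(t))\frac{t^{n-1}}{(n-1)!}\dd t=O(|s_0|^n).
\]
This proves the second part, because $|s_0|\le C|x-x_0|$.
\end{proof}

\subsection{Embedding the local model in a global system}

A local solution of \eqref{eq:transport} need not be a resolvent, because a resolvent depends on the whole future of a trajectory. The next lemma shows that this future can be arranged. In cylindrical coordinates $(\rho,\theta,z)$ on $\bR^2\times\bR^{n-2}$, define the polynomial vector fields $X_c$, $c\in\{0,1\}$, by
\begin{equation}\label{eq:X}
\dot\theta=1,\qquad\dot\rho=-c\,\rho(1-\rho^2)^2,\qquad\dot z=-c\,z.
\end{equation}
Both have a periodic orbit through $e_1=(1,0,\dots,0)$, and both leave every ball centered at the origin forward invariant.

\begin{lemma}[Realization]\label{lem:real}
Let $n\ge2$ and $c\in\{0,1\}$, and let $\lambda_1,\dots,\lambda_k>0$ be distinct. Take $x_0,F_*,v,K_\lambda$ from Lemma~\ref{lem:local}. There is a smooth diffeomorphism $\Psi$ of $\bR^n$, equal to the identity outside a compact set, with
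\[
\Psi(0)=0,\qquad\Psi(e_1)=x_0,\qquad D\Psi(e_1)e_1=\pm v(x_0),
\]
such that $F=\Psi_*X_c$ has the following properties. The maps $J^F_{\lambda_j}$ are smooth, and on a neighborhood of $x_0$ we have $F=F_*$ and $J^F_{\lambda_j}=K_{\lambda_j}$ for all $j$.
\end{lemma}

The proof is given in Appendix~\ref{app}.

\section{Identifiability and stability}

\begin{theorem}[$n$ parameters suffice]\label{thm:main}
Let $\lambda_1,\dots,\lambda_n>0$ be distinct. Let $F,\tilde F\in\cX(M)$ have supremum norms and Lipschitz constants at most $B$, and put
\[
d=\|F-\tilde F\|_\infty,\qquad\ell=\Lip(F-\tilde F),\qquad\eps=\max_j\|Y^F_{\lambda_j}-Y^{\tilde F}_{\lambda_j}\|_\infty.
\]
Then
\begin{equation}\label{eq:main}
d^{\,n+2}\le C\,\eps\,(d+\ell)^{n+1},
\end{equation}
where $C$ depends only on $B$ and $\lambda_1,\dots,\lambda_n$. In particular, the $n$ Yosida fields determine $F$ within $\cX(M)$.
\end{theorem}

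\begin{proof}
We may assume $d>0$ and $B\ge1$. With $v=F-\tilde F$, choose $x_0$ such that $|v(x_0)|=d$, and set
\[
\eta=\frac{v(x_0)}d,\qquad\tau=\frac d{5B(d+\ell)}.
\]
Take a closed pair from Lemma~\ref{lem:pair}(a), and let $y=\eta\cdot\xi$. Then $y(0)=y(\tau)=0$. Since $(e^{1/5}-1)+1/5<1/2$, Lemma~\ref{lem:pair}(b) gives
\begin{equation}\label{eq:sign}
w(t)\dot y(t)\ge d/2 .
\end{equation}

Consider \eqref{eq:arc} with $\varphi=\id$ and $\lambda=\lambda_j$. It holds exactly on arcs of $F$. On arcs of $\tilde F$ it holds with an error of at most $2\eps/\lambda_j$, because $\|J^F_{\lambda_j}-J^{\tilde F}_{\lambda_j}\|_\infty\le\eps/\lambda_j$. The trajectories $x_w$ and $x_{-w}$ together contain at most $n+1$ arcs of $\tilde F$. Sum \eqref{eq:arc} along each trajectory and subtract. The endpoint terms cancel, and integration by parts gives
\[
\Big|\int_0^\tau e^{-\lambda_jt}\dot y\dd t\Big|=\Big|\lambda_j\int_0^\tau e^{-\lambda_jt}y\dd t\Big|\le\frac{2(n+1)\eps}{\lambda_j},\qquad j=1,\dots,n.
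\]
We also have $\int_0^\tau\dot y\dd t=0$. With $\phi$ from Lemma~\ref{lem:exp}, inequality \eqref{eq:sign} now yields
\[
\frac d2\,c\,\tau^{n+1}\le\int_0^\tau\phi\,\dot y\dd t\le\frac{2(n+1)\eps}{\min_j\lambda_j}.
\]
Substituting the value of $\tau$ proves \eqref{eq:main}.
\end{proof}

For control systems, the theorem is applied to each frozen input separately. The number of parameters is therefore $n$, although the extended state $(x,u)$ has dimension $n+m$.

\begin{corollary}[Recovery of a control-affine system]\label{cor:control}
Let $(f,g)$ and $(\tilde f,\tilde g)$ be two systems of the form \eqref{eq:sys}. Suppose that for each $u\in\{0,e_1,\dots,e_m\}\subset\bR^m$, the fields $f+gu$ and $\tilde f+\tilde gu$ satisfy the assumptions of Theorem~\ref{thm:main}, with data error at most $\eps$. Let $\Delta=\|f-\tilde f\|_\infty+\|g-\tilde g\|_\infty$.
\begin{enumerate}
\item[(a)] We have $\Delta\le C\eps^{1/(n+2)}$.
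\item[(b)] If $M$ is a convex body and the fields have $C^r$ norms at most $B$, for an integer $r\ge1$, then $\Delta\le C\eps^{r/(r+n+1)}$.
\item[(c)] If $M$ is a convex body and $f-\tilde f$, $g-\tilde g$ are polynomials of degree at most $N$, with $N\ge1$, then $\Delta\le CN^{2n+2}\eps$.
\end{enumerate}
The constants depend only on $B$, $m$, $M$, the $\lambda_j$ and, in (b), $r$.
\end{corollary}

\begin{proof}
For each input, insert a bound for $d+\ell$ into \eqref{eq:main}. In (a), use $d+\ell\le4B$. In (b), use the interpolation inequality $d+\ell\le Cd^{1-1/r}B^{1/r}$. In (c), use Markov's inequality $\ell\le CN^2d$ \citep{wilhelmsen1974}. The input $0$ controls $f-\tilde f$, and the input $e_l$ then controls the $l$-th column of $g-\tilde g$.
\end{proof}

Thus models that obey the a priori bounds and fit the $n$ Yosida fields increasingly well converge uniformly to the plant, with the parameters held fixed. Truncation at time $T$ changes a Yosida field by at most $\lambda e^{-\lambda T}\max_M|x|$, which can be included in $\eps$. With more parameters, exact identifiability holds at every horizon.

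\begin{theorem}[Finite horizon]\label{thm:horizon}
Let $T>0$ and $F,\tilde F\in\cX(M)$. If $Y^F_{\lambda,T}=Y^{\tilde F}_{\lambda,T}$ on $M$ for $2n+1$ distinct positive values of $\lambda$, then $F=\tilde F$.
\end{theorem}

\begin{proof}
For each of these values, $G(x)=\int_0^Te^{-\lambda s}S^s_\pm(x)\dd s$ is the same for both signs. Along a switched trajectory,
\[
\frac{\mathrm d}{\mathrm dt}\big(e^{-\lambda t}G(x_w(t))\big)=e^{-\lambda(t+T)}S^T_{w(t)}(x_w(t))-e^{-\lambda t}x_w(t).
\]
Take a closed pair with $\tau<T$ and a vector $\eta$, and put
\[
\zeta(t)=S^T_{w(t)}(x_w(t))-S^T_{-w(t)}(x_{-w}(t)).
\]
Let $h(t)$ equal $\eta\cdot\xi(t)$ on $[0,\tau]$, equal $-\eta\cdot\zeta(t-T)$ on $[T,T+\tau]$, and vanish elsewhere. Integrating along both trajectories and subtracting shows that $h$ is orthogonal to $2n+1$ exponentials.

Suppose that $W=\{x\in M:v(x)\ne0\}$ is nonempty, where $v=F-\tilde F$. We will choose the pair and $\eta$ so that $h$ is nontrivial and has at most $2n$ sign changes, contradicting the sign rule.

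\textbf{Case 1: $S^T_+(x_0)\ne S^T_-(x_0)$ for some $x_0\in W$.} Choose $\eta$ orthogonal to neither $v(x_0)$ nor $b=S_+^T(x_0)-S_-^T(x_0)$. As $\tau\to0$, we have $\zeta=w\,b+o(1)$ uniformly. For small $\tau$, the function $\eta\cdot\zeta$ therefore has at most $n$ sign changes. By Lemma~\ref{lem:pair}(c), $h$ has at most $(n-1)+1+n=2n$.

\textbf{Case 2: $S^T_+=S^T_-$ on $W$.} Take any $x_0\in W$. For small $\tau$, the pair stays in the relatively open set $W$. There the map $S^T_+=S^T_-$ sends arcs of each field to arcs of the same field. The image of the pair is thus a closed pair starting at $x_1=S^T_+(x_0)$, with difference $\zeta$. Gronwall's inequality gives $|\zeta(t)|\ge e^{-BT}|\xi(t)|$. Dividing by $t$ and letting $t\downarrow0$ shows that $v(x_1)\ne0$. Choose $\eta$ orthogonal to neither $v(x_0)$ nor $v(x_1)$, and then take $\tau$ small. Lemma~\ref{lem:pair}(c) applies to both pairs, so $h$ has at most $2n-1$ sign changes.
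\end{proof}

The next result shows that the higher-degree observables, which are discarded when the model is read off, can replace the additional parameters.

\begin{theorem}[One parameter and a polynomial dictionary]\label{thm:dictionary}
Let $\lambda>0$ and $F,\tilde F\in\cX(M)$. If $L^F_\lambda\varphi=L^{\tilde F}_\lambda\varphi$ on $M$ for all polynomials $\varphi$ of degree at most $n$, then $F=\tilde F$.
\end{theorem}

\begin{proof}
For these $\varphi$, identity \eqref{eq:arc} holds along every switched trajectory. Suppose $v(x_0)\ne0$, where $v=F-\tilde F$. After exchanging the fields if necessary, $F(x_0)\ne0$. Choose $\eta$ with $\eta\cdot F(x_0)>0$ and $\eta\cdot v(x_0)\ne0$.

For $0<\alpha<1$, the Lie--Trotter formula expresses the trajectories of $F-\alpha v$ as locally uniform limits of switched trajectories. They therefore stay in $M$ and satisfy \eqref{eq:arc}. Replacing $\tilde F$ by $F-\alpha v$ with $\alpha$ small, we may assume that $\eta\cdot\tilde F(x_0)>0$ as well.

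For a closed pair with small $\tau$, both functions $\eta\cdot x_{\pm w}$ increase with positive speed over the same interval $I$. Let $t_\pm:I\to[0,\tau]$ be their inverses. Apply \eqref{eq:arc} to $\varphi(x)=P(\eta\cdot x)$ with $\deg P\le n$. Subtracting and integrating by parts gives
\[
\int_IP'(s)\big(e^{-\lambda t_+(s)}-e^{-\lambda t_-(s)}\big)\dd s=0 .
\]
The zeros of the continuous function in parentheses correspond to the zeros of $\eta\cdot\xi$. By Lemma~\ref{lem:pair}(c), there are at most $n-1$ of them in the interior of $I$. This contradicts the sign rule.
\end{proof}

\section{Sharpness}

In this section $F$ and $v$ come from Lemmas~\ref{lem:local} and~\ref{lem:real}. Let $M$ be a closed ball centered at the origin whose interior contains $x_0$ and the support of $\Psi$. Let $\Omega$ be a small open ball about $x_0$, contained in the interior of $M$ and not containing $0$, on which the local conclusions of both lemmas hold.

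For smooth $a$ with compact support in $\Omega$, the field $\tilde F=F+av$ belongs to $\cX(M)$, since it equals $X_c$ near $\partial M$. Differentiating $e^{-\lambda_jt}J^F_{\lambda_j}$ along its trajectories and using \eqref{eq:transport}, we obtain
\begin{equation}\label{eq:pert}
J^{\tilde F}_{\lambda_j}(x)-J^F_{\lambda_j}(x)=\int_0^\infty e^{-\lambda_jt}\,\big(a\,DK_{\lambda_j}v\big)(S^t_{\tilde F}(x))\dd t .
\end{equation}

\subsection{The number of parameters}

\begin{theorem}[$n-1$ parameters do not suffice]\label{thm:alias}
Let $n\ge2$, and let $\lambda_1,\dots,\lambda_{n-1}>0$ be distinct.
\begin{enumerate}
\item[(a)] There are a closed ball $M$ and smooth fields $f,\tilde f,g$, with $f(0)=\tilde f(0)=0$ and $g\not\equiv0$, such that for every $u\in\bR$ the fields $f+gu$ and $\tilde f+gu$ belong to $\cX(M)$ and have the same Yosida fields at all $\lambda_j$. For the running cost $|x|^2+u^2$, the system $(f,g)$ has an admissible feedback and a finite value function on $M$. The system $(\tilde f,g)$ has no admissible feedback on $M$, and its value function is infinite at some points.
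\item[(b)] For every $T>0$, there are a closed ball $M$ and distinct smooth $F,\tilde F\in\cX(M)$ with $Y^F_{\lambda_j,T}=Y^{\tilde F}_{\lambda_j,T}$ for all $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p(z)=\prod_{j=1}^{n-1}(1-z/\lambda_j)$. By \eqref{eq:local} and \eqref{eq:pert}, all the fields $F+av$ have the same Yosida fields at $\lambda_1,\dots,\lambda_{n-1}$.

(a) Use $c=1$, and transport the coordinates $(\rho,\theta,z)$ by $\Psi$. After changing the sign of $v$ if necessary and shrinking $\Omega$, the derivative of $\rho$ along $v$ is negative on $\Omega$. Choose smooth functions $a,b$ compactly supported in $\Omega$, where $a\ge0$, $a(x_0)>0$, and $b\not\equiv0$ vanishes on the periodic orbit through $x_0$. Set
\[
f=F+av,\qquad\tilde f=F,\qquad g=bv.
\]
The data of the two systems agree for every constant input. The periodic orbit is a trajectory of $(\tilde f,g)$ under every control, which proves the claims about that system.

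Along $f$, the function $\rho^2$ is nonincreasing, and its derivative vanishes only on $\{\rho=0\}\cup\{\rho=1,\ a=0\}$. On this set the dynamics are \eqref{eq:X}. A bounded complete trajectory in the set has $z=0$, so it is either the origin or the periodic orbit. The orbit is excluded because $a(x_0)>0$. By LaSalle's principle, every trajectory of $f$ in $M$ tends to the origin. The origin is locally exponentially stable, so the zero feedback is admissible and has finite cost.

(b) Rescaling time and the parameters, we may assume $T=2\pi$. Use $c=0$, so that $S^T_F=\id$. In the coordinates $s$ of Lemma~\ref{lem:local}, choose a smooth $\beta\not\equiv0$ with small support near $s^*$. For small $\delta>0$, the map
\[
\Theta(s)=s+\delta\,(\beta,\cD\beta,\dots,\cD^{n-1}\beta)(s)
\]
extends by the identity to a diffeomorphism supported in $\Omega$. Its components satisfy $\cD\Theta_i=\Theta_{i+1}$ for $i<n-1$ and $\cD\Theta_{n-1}=\delta\cD^n\beta$. Hence
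\[
\tilde F:=\Theta_*F=F+av,\qquad a=\delta\,(\cD^n\beta)\circ\Theta^{-1}.
\]
We have $a\not\equiv0$, since otherwise $\beta$ would be a polynomial in time along flow lines that leave its support. By conjugacy, $S^T_{\tilde F}=\id$ as well. For a $T$-periodic flow, the integral in \eqref{eq:res} over $[0,T]$ is $1-e^{-\lambda T}$ times the full integral. The truncated fields therefore agree.
\end{proof}

\subsection{The stability exponent}

\begin{theorem}[More parameters do not improve the exponent]\label{thm:exponent}
Let $n\ge2$, let $r\ge1$ be an integer, and let $\lambda_1,\dots,\lambda_k>0$ be any finite set of parameters. There are a closed ball $M$, constants $c_1,C>0$ and smooth fields $F,F_\delta\in\cX(M)$, bounded in $C^r$ uniformly for small $\delta>0$, such that
\[
\|F_\delta-F\|_\infty\ge c_1\delta^r,\qquad\max_j\|Y^{F_\delta}_{\lambda_j}-Y^F_{\lambda_j}\|_\infty\le C\delta^{r+n+1}.
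\]
Consequently, for large $B$, the exponents in Corollary~\ref{cor:control}(a) and (b) cannot be increased, even if finitely many parameters are added.
\end{theorem}

\begin{proof}
Take any $p$ of degree $n-1$, and apply Lemma~\ref{lem:real} with $c=1$ and all $k$ parameters. Let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$, and put
\[
F_\delta(x)=F(x)+\delta^r\chi\big((x-x_0)/\delta\big)v(x).
\]
The $C^r$ bound and the first inequality are immediate. By \eqref{eq:local}, the function $a\,DK_{\lambda_j}v$ in \eqref{eq:pert} is $O(\delta^{r+n})$ and is supported in the ball $\Omega_\delta$ of radius $\delta$ about $x_0$.

Shrink $\Omega$, independently of $\delta$, so that $F(x_0)\cdot F_\delta\ge|F(x_0)|^2/2$ on $\Omega$ for small $\delta$. During one visit to $\Omega$, a trajectory of $F_\delta$ then spends time $O(\delta)$ in $\Omega_\delta$. The speed is bounded, so travel from $\Omega_\delta$ to $\partial\Omega$ takes at least a fixed time. Summing a geometric series over the visits that meet $\Omega_\delta$ gives
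\[
\int_0^\infty e^{-\lambda_jt}\,\mathbf 1_{\Omega_\delta}(S^t_{F_\delta}(x))\dd t\le C\delta
\]
uniformly in $x\in M$. The second inequality now follows from \eqref{eq:pert}.
\end{proof}

\section{Conclusion}

The number of untruncated Yosida fields needed to determine every Lipschitz system on a compact forward-invariant set in $\bR^n$ is exactly $n$. For $n\ge2$, one field fewer can leave stabilizability undecided. The worst-case stability exponent is then $1/(n+2)$, however large the finite set of parameters is.

These results describe the information in the data, and we have not given an efficient reconstruction algorithm. The counterexamples in Theorems~\ref{thm:alias} and~\ref{thm:exponent} use smooth cutoff functions, so they do not settle the analytic case. For a finite horizon, our bounds place the required number of parameters between $n$ and $2n+1$. We also do not know whether the degree in Theorem~\ref{thm:dictionary} can be made independent of the dimension.

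\begin{thebibliography}{99}
\bibitem[Andrieu and Praly(2006)]{andrieu2006}
V. Andrieu and L. Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45(2):432--456, 2006.

\bibitem[Botvinick-Greenhouse and Yang(2026)]{botvinick2026}
J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

\bibitem[Fliess et~al.(1995)]{fliess1995}
M. Fliess, J. L\'evine, P. Martin, and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. \emph{Int. J. Control}, 61(6):1327--1361, 1995.

\bibitem[Gromov(1986)]{gromov1986}
M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[Hirsch(1976)]{hirsch1976}
M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[Hobby and Rice(1965)]{hobby1965}
C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16:665--670, 1965.

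\bibitem[Karlin and Studden(1966)]{karlin1966}
S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem[Mauroy and Gon\c{c}alves(2020)]{mauroy2020}
A. Mauroy and J. Gon\c{c}alves. Koopman-based lifting techniques for nonlinear systems identification. \emph{IEEE Trans. Automat. Control}, 65(6):2550--2565, 2020.

\bibitem[Meng et~al.(2024)]{meng2024}
Y. Meng, R. Zhou, M. Ornik, and J. Liu. Resolvent-type data-driven learning of generators for unknown continuous-time dynamical systems. arXiv:2411.00923, 2024.

\bibitem[Pinkus(1976)]{pinkus1976}
A. Pinkus. A simple proof of the Hobby--Rice theorem. \emph{Proc. Amer. Math. Soc.}, 60:82--84, 1976.

\bibitem[Susuki et~al.(2021)]{susuki2021}
Y. Susuki, A. Mauroy, and I. Mezi\'c. Koopman resolvent: a Laplace-domain analysis of nonlinear autonomous dynamical systems. \emph{SIAM J. Appl. Dyn. Syst.}, 20(4):2013--2036, 2021.

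\bibitem[Wilhelmsen(1974)]{wilhelmsen1974}
D. R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11:216--220, 1974.

\bibitem[Yue et~al.(2016)]{yue2016}
Z. Yue, J. Thunberg, and J. Gon\c{c}alves. Inverse problems for matrix exponential in system identification: system aliasing. arXiv:1605.06973, 2016.

\bibitem[Zeng et~al.(2022)]{zeng2022}
Z. Zeng, Z. Yue, A. Mauroy, J. Gon\c{c}alves, and Y. Yuan. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. arXiv:2204.14021, 2022.

\bibitem[Zeng et~al.(2024)]{zeng2024}
Z. Zeng, R. Zhou, Y. Meng, and J. Liu. Data-driven optimal control of unknown nonlinear dynamical systems using the Koopman operator. arXiv:2412.01085, 2024.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:real}}\label{app}

The resolvent of $\Psi_*X_c$, read in the original coordinates, is linear in $\Psi$. We prescribe it by making trajectories dwell near finitely many chosen points, an idea borrowed from convex integration \citep{gromov1986}.

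We use the following form of the disc theorem \citep[Chapter 8, Section 3]{hirsch1976}. For $n\ge2$, finitely many germs of orientation-preserving diffeomorphisms of $\bR^n$, with distinct source points and distinct target points, extend to one diffeomorphism that is the identity outside a compact set.

\begin{proof}
Write $S^t$ for the flow of $X_c$. For $F=\Psi_*X_c$, set
\[
H_j(\zeta):=J^F_{\lambda_j}(\Psi(\zeta))=\lambda_j\int_0^\infty e^{-\lambda_jt}\Psi(S^t(\zeta))\dd t .
\]

\textbf{Step 1 (Smoothness):} It suffices to show that every spatial derivative of $S^t$ grows subexponentially in $t$, uniformly on compact sets. This is clear for $c=0$. For $c=1$, the only eigenvalue of the symmetric part of $DX_1$ that can be positive is $(1-\rho^2)(5\rho^2-1)$. It exceeds a given $\nu>0$ only for $\rho$ in a compact subinterval of $(0,1)$, where each trajectory spends a uniformly bounded time. The propagator of the variational equation from time $s$ to time $t\ge s$ is thus bounded by $C_\nu e^{\nu(t-s)}$. Since $\nu$ is arbitrary, variation of constants and induction give the claim for all higher derivatives.

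\textbf{Step 2 (Reduction to a section):} On $\Sigma=\{\theta=0,\ \rho>0\}$, use the coordinates $\sigma=(\rho-1,z)\in\bR^{n-1}$. The map $E(t,\sigma)=S^t(\sigma)$, $0<t<2\pi$, is a chart whose image contains neither $0$ nor $e_1$. The return map $P=S^{2\pi}|_\Sigma$ is an injective local diffeomorphism of $\Sigma$, with $P(0)=0$ and $\|DP(0)\|\le1$. With $\mu_j=e^{-2\pi\lambda_j}$, we have on $\Sigma$
\begin{equation}\label{eq:return}
H_j=I_j^\Psi+\mu_jH_j\circ P=\sum_{l\ge0}\mu_j^l\,I_j^\Psi\circ P^l,
\qquad I_j^\Psi(\sigma)=\lambda_j\int_0^{2\pi}e^{-\lambda_jt}\Psi(E(t,\sigma))\dd t .
\end{equation}

The vectors $F_*(x_0)$ and $v(x_0)$ are independent, as are $X_c(e_1)$ and $e_1$. By the flow-box theorem, there is a diffeomorphism germ $\Psi_0$ that takes $e_1$ to $x_0$ and $X_c$ to $F_*$, with $D\Psi_0(e_1)e_1=\pm v(x_0)$. Choose the sign so that $\Psi_0$ preserves orientation, and put $k_j=K_{\lambda_j}\circ\Psi_0|_\Sigma$.

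It is enough to find $\Psi$, fixing $0$ and equal to the identity outside a compact set, with $\Psi=\Psi_0$ near $e_1$ and $H_j=k_j$ near $\sigma=0$. Indeed, $J^F_{\lambda_j}$ and $K_{\lambda_j}$ then solve \eqref{eq:transport} with the same values on a transversal, so they agree near $x_0$.

\textbf{Step 3 (Dwelling points):} Divide $[0,2\pi]$ into $k+2$ equal intervals $T_i$ with midpoints $t_i$. Define
\[
A_{ji}=\lambda_j\int_{T_i}e^{-\lambda_jt}\dd t=(1-q_j)q_j^{\,i-1},\qquad q_j=e^{-2\pi\lambda_j/(k+2)}.
\]
Any $k$ columns of $A$ are independent, by the bound on zeros of exponential sums. Consider affine maps $\alpha_1,\dots,\alpha_{k+2}:\bR^{n-1}\to\bR^n$ such that
\begin{equation}\label{eq:jet}
\sum_iA_{ji}\alpha_i(\sigma)=k_j(\sigma)-\mu_jk_j(P(\sigma))+O(|\sigma|^2),\qquad j=1,\dots,k.
\end{equation}
The solutions form an affine space in which any two of the $\alpha_i$ can be prescribed freely. Outside finitely many proper algebraic subsets of this space, every $\alpha_i$ is injective and the points $0,x_0,\alpha_1(0),\dots,\alpha_{k+2}(0)$ are distinct. Fix such a solution.

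For a suitable vector $\nu_i$, the map $E(t,\sigma)\mapsto\alpha_i(\sigma)+(t-t_i)\nu_i$ is an orientation-preserving diffeomorphism germ at $E(t_i,0)$. The disc theorem gives a diffeomorphism $\Phi$, equal to the identity outside a compact set, such that $\Phi(0)=0$, $\Phi=\Psi_0$ near $e_1$, and $\Phi(E(t_i,\sigma))=\alpha_i(\sigma)$ for small $\sigma$.

\textbf{Step 4 (Matching to first order):} Let $D=\{|\sigma|\le1/4\}$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $D$ and supported in $\{|\sigma|<1/2\}$. For an increasing diffeomorphism $h$ of $[0,2\pi]$ that is the identity near both ends, define
\[
\Theta_h(E(t,\sigma))=E\big(t+\chi(\sigma)(h(t)-t),\sigma\big).
\]
This is a diffeomorphism with compact support in the chart, and we extend it by the identity.

Fix $\beta_1,\dots,\beta_k\in C_c^\infty(0,2\pi)$ with $\beta_i(t_l)=\delta_{il}$ for $1\le l\le k+2$. For smooth $\bR^n$-valued maps $b_1,\dots,b_k$ supported in $D$, let $\Phi_b$ equal $\Phi+\sum_i\beta_i(t)b_i(\sigma)$ in the chart and $\Phi$ elsewhere. There is $\eps_0>0$, independent of $h$, such that $\Phi_b$ is a diffeomorphism whenever $\|b\|_{C^1}<\eps_0$. The map $\Psi=\Phi_b\circ\Theta_h$ fixes $0$, equals $\Psi_0$ near $e_1$, and satisfies on all of $\Sigma$
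\begin{equation}\label{eq:linear}
I_j^\Psi=I_j^{\Phi\circ\Theta_h}+\sum_{i=1}^kA^h_{ji}b_i,\qquad A^h_{ji}=\lambda_j\int_0^{2\pi}e^{-\lambda_jt}\beta_i(h(t))\dd t .
\end{equation}

Let $h$ tend almost everywhere to the step function equal to $t_i$ on $T_i$. By dominated convergence, $A^h$ tends to the invertible matrix formed by the first $k$ columns of $A$. Likewise, the value and derivative of $I_j^{\Phi\circ\Theta_h}$ at $\sigma=0$ tend to those of $\sum_iA_{ji}\alpha_i$. Taking each $b_i$ to be a fixed cutoff times a small affine map removes the remaining difference. By \eqref{eq:jet}, we can therefore fix $h$ and $b$ with $A^h$ invertible, $\|b\|_{C^1}<\eps_0/2$, and
\[
I_j^\Psi=k_j-\mu_jk_j\circ P+O(|\sigma|^2).
\]

\textbf{Step 5 (Exact matching):} Let $r_j=k_j-H_j$ near $\sigma=0$. By \eqref{eq:return}, $r_j-\mu_jr_j\circ P=O(|\sigma|^2)$. Since $\mu_j<1$ and $\|DP(0)\|\le1$, this forces $r_j(0)=0$ and $Dr_j(0)=0$. Hence $r_j^\delta(\sigma)=\chi(\sigma/\delta)r_j(\sigma)$ tends to zero in $C^1$ as $\delta\to0$. The same holds for $r_j^\delta-\mu_jr_j^\delta\circ P$, which is supported in $D$ for small $\delta$ because $P$ is injective and open.

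By \eqref{eq:linear}, a further change of $b$ of $C^1$ norm less than $\eps_0/2$ adds exactly $r_j^\delta-\mu_jr_j^\delta\circ P$ to each $I_j^\Psi$. The resulting change of the series in \eqref{eq:return} telescopes, so $H_j$ increases by $r_j^\delta$. The new $H_j$ equals $k_j$ near $\sigma=0$, as required in Step 2.
\end{proof}

\end{document}
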